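\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title{Receding Horizon Games with Binding Shared Constraints:
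Order-Optimal Horizon and Feasibility Bounds for Scalar Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tube-based receding horizon game of Patra, Jain and Hota
when shared constraints bind at the steady-state equilibrium, so that
there is no slack to divide among the decoupled terminal sets. We ask
how long the horizon must be for the game to be feasible on a
neighborhood of the equilibrium tube, and how large that neighborhood
is. We assume that the agents are controllable, that each enters the
shared constraints through one scalar load, and that private constraints
are inactive at the equilibrium. We first give an exact test for such a
neighborhood to exist, checked one binding constraint at a time. We then
suppose that at most $M$ constraints bind or nearly bind, and that the
agents in each are $\eps$-far from having a common positive or infinite
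zero. For agents of bounded order and gain, with uniform room in the
remaining constraints, a horizon of order
$\Lambda=\min\{M/\eps,1/\eps^2\}$ gives a neighborhood of radius
$\exp(-O(\Lambda))$ on a network of any size. Both orders are optimal in
the worst case. In particular, a path of $N$ first-order agents can
require a horizon above $2N(N-2)$ with every decoupled invariant
terminal set, while no horizon and no invariant terminal set gives it a
radius above $4^{-N(N-2)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Buildings on a feeder, vehicles at a charging station and machines on a
common supply all compete for limited capacity. A receding horizon game
(RHG) models such agents as running model predictive control (MPC) under
shared constraints. When the resource is scarce, the agents use all of
it at steady state. Their equilibrium then lies on the boundary of the
constraint set, and an agent can consume more only if another consumes
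less at the same instant.

Closed-loop guarantees for RHGs have been obtained through potential
functions~\cite{hall2022}, dissipativity~\cite{hall2024} and terminal
costs~\cite{benenati}. More recent work considers stability
filters~\cite{tatarenko} and equilibrium selection~\cite{salizzoni}.
Patra \emph{et al.}~\cite{patra} treat additive disturbances using the
tubes of~\cite{mayne2005}. They decouple the terminal constraint by
giving each agent a share of the slack left at the steady-state
variational generalized Nash equilibrium (vGNE), and they prove recursive
feasibility and convergence from every feasible initial state. However,
every constraint with a positive equilibrium price has zero slack. Their
results do not say which states outside the equilibrium tube are
feasible in this case.

For a single controller, setpoints on the constraint boundary were
studied in~\cite{rao,pannocchia}. Near such a setpoint, feasibility is a
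controllability problem with conic constraints. Evans and
Murthy~\cite{evans} gave a spectral test for positive inputs, Heemels and
Camlibel~\cite{heemels} treated null controllability with input and
state constraints, and Tuna~\cite{tuna} considered networks with
positive relative actuation. Benvenuti and Farina~\cite{benvenuti}
related finite-time reachability with positive inputs to the spectrum.
On the quantitative side, Biccari \emph{et al.}~\cite{biccari} showed
that a diffusive chain of $N$ agents with one actuator needs time of
order $N^2$ to keep the control cost bounded.

We are not aware of horizon or feasibility bounds for overlapping
binding constraints that hold uniformly over networks. Here each agent
has its own actuator, and the whole difficulty comes from the
inequalities: an exchange that helps one neighborhood can overload the
next. We make three contributions, under the assumptions of
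Sections~\ref{sec:problem} and~\ref{sec:upper}.
\begin{enumerate}
\item We determine exactly when the game of~\cite{patra} is feasible
around its equilibrium tube for some horizon
(Theorem~\ref{thm:test}). The test is in the spirit
of~\cite{evans,heemels}, but accounts for the terminal sets and involves
one constraint at a time. When it is passed, the convergence proved
in~\cite{patra} becomes robust exponential stability.

\item We bound the required horizon by $O(\Lambda)$ and the radius of
feasibility from below by $\exp(-O(\Lambda))$
(Theorem~\ref{thm:upper}). Here $\Lambda=\min\{M/\eps,1/\eps^2\}$, $M$
counts the tight constraints and $\eps$ measures heterogeneity within
each of them. The bounds with $1/\eps^2$ in place of $\Lambda$ are
achieved by a plan that needs no communication.

\item We show that both orders are optimal in the worst case, already
for first-order agents on a path (Theorem~\ref{thm:lower} and
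Corollary~\ref{cor:law}). The bound on the radius also applies to a
centralized planner with an unlimited horizon.
\end{enumerate}
The positive results use classical multipliers that make the
coefficients of a polynomial
nonnegative~\cite{polya,powers,curtiss}. The passage from pointwise to
coefficientwise positivity is also the idea behind the local-global
principle of~\cite{einsiedler}.

\subsubsection*{Notation}
Vector norms and distances are taken in the maximum norm, and
$\|x\|_Q^2:=x^\top Qx$. Minkowski sums and Pontryagin differences are
written $\oplus$ and $\ominus$. For a polynomial $p$, $\|p\|_1$ is the
sum of the absolute values of its coefficients. The relations $\preceq$
and $\succeq$ compare power series coefficient by coefficient. We set
$0^0=1$.

\section{Problem Formulation}\label{sec:problem}

We first recall the scheme of~\cite{patra}. Agent $j\in\{1,\dots,N\}$
obeys
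\begin{equation*}
x_j^{t+1}=A_jx_j^t+B_ju_j^t+w_j^t,\qquad w_j^t\in\cW_j,
\end{equation*}
with $x_j^t\in\cX_j\subset\R^{n_x}$ and
$u_j^t\in\cU_j\subset\R^{n_u}$. These three sets are compact and convex.
Each closed neighborhood $\cN_i$ of a connected graph imposes
\begin{equation}\label{eq:shared}
\textstyle\sum_{j\in\cN_i}(F_jx_j^t+G_ju_j^t)\le b_i\in\R^{n_c}.
\end{equation}
A stabilizing gain $K_j^p$ confines the difference between the actual
and nominal states to the minimal robust positively invariant set
$\cZ_j^\infty$. Nominal states and inputs are restricted to
$\cS_j:=\cX_j\ominus\cZ_j^\infty$ and
$\cV_j:=\cU_j\ominus K_j^p\cZ_j^\infty$, and each row
of~\eqref{eq:shared} is tightened by the worst-case contribution of the
errors. The target $(s^*,v^*)$ is the vGNE of a steady-state game with
strongly convex private costs and these tightened constraints.

\begin{assumption}\label{ass:main}
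For every agent $j$:
\begin{enumerate}[label=(\roman*)]
\item $(A_j,B_j)$ is controllable;
\item $(s_j^*,v_j^*)\in\inte(\cS_j\times\cV_j)$;
\item there is a nonzero row $[f_j\;\,g_j]$ such that every row of
$[F_j\;\,G_j]$ equals either this row or zero.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Condition (iii) always
holds when $n_c=1$.

Let $\xi_j$ and $\nu_j$ be the deviations of the nominal state and input
from $s_j^*$ and $v_j^*$, and call $y_j:=f_j\xi_j+g_j\nu_j$ the
\emph{load} of agent $j$. Each nontrivial row of~\eqref{eq:shared} bounds
the total load of a set $E$ of agents, which we call a \emph{group}. The
nominal constraints become
\begin{subequations}\label{eq:nom}
\begin{align}
&\xi_j^{k+1}=A_j\xi_j^k+B_j\nu_j^k,\label{eq:dyn}\\
&(\xi_j^k,\nu_j^k)\in\cY_j:=(\cS_j\times\cV_j)-(s_j^*,v_j^*),
\label{eq:priv}\\
&\textstyle\sum_{j\in E}y_j^k\le\sigma_E\quad\text{for every group }E.
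\label{eq:group}
\end{align}
\end{subequations}
Here $\sigma_E\ge0$ is the least equilibrium slack among the rows with
group $E$. The group is \emph{binding} if $\sigma_E=0$.

Let $K_j$ be the LQR gain for the tracking weights $Q_j,R_j\succ0$, and
put $\Phi_j:=A_j+B_jK_j$ and $c_j:=f_j+g_jK_j$. The terminal set
$\Omega_j$ consists of all $\xi$ such that
\begin{equation*}
(\Phi_j^k\xi,K_j\Phi_j^k\xi)\in\cY_j,\quad c_j\Phi_j^k\xi\le\alpha_j
\quad\text{for all }k\ge0.
\end{equation*}
The share $\alpha_j\in[0,\infty]$ is obtained by splitting the slack of
each row equally over its neighborhood and taking the smallest portion
among the rows that involve $y_j$. Thus
$\sum_{j\in E}\alpha_j\le\sigma_E$, and $\alpha_j=0$ exactly when $j$
belongs to a binding group.

A \emph{plan} of horizon $H\ge1$ satisfies~\eqref{eq:nom} for $k<H$ and
has $\xi_j^H\in\Omega_j$ for all $j$. Let $\cF_H$ be the set of initial
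points $\xi^0$ of plans. It is compact and convex, and it contains $0$.
At the measured state $x$, the agents play over plans with
$x-s^*-\xi^0\in\cZ^\infty:=\prod_j\cZ_j^\infty$. Hence the game is
feasible exactly on $\cT\oplus\cF_H$, where
$\cT:=\{s^*\}\oplus\cZ^\infty$ is the \emph{equilibrium tube}.

\begin{definition}[Feasibility Margin]
The margin $r_H$ is the largest $r\ge0$ such that the game is feasible
at every $x$ with $\dist(x,\cT)\le r$.
\end{definition}

Support functions add under Minkowski sums, so the compact convex set
$\cT$ cancels from this inclusion, and
\begin{equation}\label{eq:margin}
r_H=\max\{r\ge0:\ \xi\in\cF_H\text{ whenever }\|\xi\|\le r\}.
\end{equation}
If $r_H=0$, an arbitrarily small unmodeled displacement from $\cT$ can
make the game infeasible.

\begin{problem}
Decide when $r_H>0$ for some $H$. Determine how long a horizon this can
require, and how small the margin can be.
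\end{problem}

\section{Existence of a Feasibility Margin}\label{sec:test}

\subsection{Loops and Positive Polynomials}

A \emph{trajectory} of an agent is any solution
$(\xi^k,\nu^k)_{k\ge0}$ of~\eqref{eq:dyn}. We identify its load with the
series $\hat y(q):=\sum_ky^kq^k$. A trajectory has \emph{length} $n$ if
it vanishes for $k\ge n$, and a \emph{loop} is a trajectory of finite
length with $\xi^0=0$.

Loops can be added, scaled and delayed. Their loads therefore form an
ideal of $\R[q]$, generated by a polynomial $p_j$.

\begin{lemma}\label{lem:root}
We have $p_j\ne0$. A number $\omega\ge0$ is a root of $p_j$ if and only
if there is a row $\theta=\theta_j^\omega$ such that every trajectory
satisfies
\begin{equation}\label{eq:tel}
\sum_{k=0}^{H-1}\omega^ky^k=\theta\xi^0-\omega^H\theta\xi^H
\quad\text{for all }H\ge1.
\end{equation}
This row is unique and nonzero.
\end{lemma}

\begin{proof}
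We drop the index $j$. For $b\in\R^{n_u}$, the input series
$\det(I-qA)b$ generates a loop with state series $q\adj(I-qA)Bb$ and load
\[
\det(I-qA)\big(g+qf(I-qA)^{-1}B\big)b.
\]
If all these loads vanished, then $g=0$ and $fA^kB=0$ for all $k$.
Controllability would give $f=0$, a contradiction.

Suppose $p(\omega)=0$. Define $\theta\xi:=\hat y(\omega)$, using any
trajectory of finite length that starts at $\xi$. One exists by
controllability, and any two differ by a loop, so $\theta$ is well
defined and linear. Prepending one step gives
$y^0=\theta\xi^0-\omega\theta\xi^1$, which telescopes to~\eqref{eq:tel}.

Conversely, \eqref{eq:tel} gives $\hat y(\omega)=\theta\xi^0$ for every
trajectory of finite length. This proves $p(\omega)=0$ and uniqueness.
Finally, $\theta=0$ would imply $[f\;\,g]=0$.
\end{proof}

We normalize $\|p_j\|_1=1$. The case $H=1$ of~\eqref{eq:tel} reads
$f_j=\theta(I-\omega A_j)$ and $g_j=-\omega\theta B_j$. Thus a positive
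root $\omega$ corresponds to an invariant zero $1/\omega$, and the root
$0$ corresponds to $g_j=0$, a zero at infinity.

The next lemma is a one-variable form of P\'olya's theorem~\cite{polya},
with a bound of the type proved by Powers and Reznick~\cite{powers}. We
include a short proof.

\begin{lemma}\label{lem:polya}
Let $\deg P\le D$ and $P(q)\ge\lambda(1+q)^D$ for all $q\ge0$. For
$m\ge1$ and $0\le k\le m+D$, the coefficient of $q^k$ in $(1+q)^mP$ is at
least
\[
\binom{m+D}{k}\Big(\lambda-\frac{D^2\|P\|_1}{m}\Big).
\]
In particular, if $P>0$ on $[0,\infty)$, then for all large $m$ every
coefficient of $(1+q)^mP$ up to its degree is positive.
\end{lemma}

\begin{proof}
Write $P=\sum_l\gamma_l\binom Dlq^l$, so that $|\gamma_l|\le\|P\|_1$. The
coefficient in question, divided by $\binom{m+D}{k}$, equals
\[
\sum_l\gamma_l\binom Dl\binom{m}{k-l}\Big/\binom{m+D}{k}
=\mathbb E\,\gamma_X.
\]
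Here $X$ counts the marked items in $D$ draws without replacement from
$m+D$ items, of which $k$ are marked. With replacement, the expectation
is $P(q)/(1+q)^D$ at $q/(1+q)=k/(m+D)$, read as a limit if $k=m+D$. This
is at least $\lambda$.

Drawing without replacement amounts to conditioning on the absence of
repetitions, and a repetition has probability at most $D^2/(2m)$. The two
expectations thus differ by at most $D^2\|P\|_1/m$. For the last
statement, take $D=\deg P$, for which some $\lambda>0$ is admissible.
\end{proof}

\subsection{An Exact Local Test}

\begin{definition}[Blocking Root]
A root $\omega\ge0$ of $p_j$ is \emph{blocking} for agent $j$ if the
rational function $z\mapsto\theta_j^\omega(zI-\Phi_j)^{-1}$ has no real
pole $\phi$ with $\omega\phi\ge1$.
\end{definition}

Since $\Phi_j$ is Schur stable, every root in $[0,1]$ is blocking.

\begin{lemma}\label{lem:block}
Let $j$ belong to a binding group. A root $\omega\ge0$ of $p_j$ is
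blocking if and only if $\theta_j^\omega\xi\le0$ for all
$\xi\in\Omega_j$.
\end{lemma}

\begin{proof}
We drop indices and note that $c=\theta(I-\omega\Phi)$ and $\alpha=0$.
Suppose $\xi\in\Omega$ and $\theta\xi>0$. The numbers
$\gamma_k:=\omega^k\theta\Phi^k\xi$ satisfy
$\gamma_k-\gamma_{k+1}=\omega^kc\Phi^k\xi\le0$. Hence
$\gamma_k\ge\gamma_0>0$, so $\omega>0$ and the series
$\sum_k\gamma_kt^k=\theta(I-t\omega\Phi)^{-1}\xi$ has a radius of
convergence $t_0\in(0,1]$. By Pringsheim's
theorem~\cite[Thm.~IV.6]{flajolet}, a series with nonnegative
coefficients is singular at its radius of convergence. Thus
$\phi=1/(\omega t_0)$ is a pole of $\theta(zI-\Phi)^{-1}$, and $\omega$
is not blocking.

Conversely, let $\phi$ be a real pole with $\omega\phi\ge1$. It is an
eigenvalue of the map induced by $\Phi$ modulo the unobservable subspace
of $(\theta,\Phi)$. A real representative $\xi$ of an eigenvector
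satisfies $\theta\Phi^k\xi=\phi^k\theta\xi$ and $\theta\xi\ne0$. Choose
its sign so that $\theta\xi>0$. Then
$c\Phi^k\xi=(1-\omega\phi)\phi^k\theta\xi\le0$ for all $k$, so a small
positive multiple of $\xi$ lies in $\Omega$.
\end{proof}

\begin{theorem}[Local Test]\label{thm:test}
We have $r_H>0$ for some $H$ if and only if no binding group has a
common root $\omega\ge0$ that is blocking for all of its members.
\end{theorem}

\begin{proof}
Suppose a binding group $E$ has such a root. By~\eqref{eq:tel} and
Lemma~\ref{lem:block}, every plan satisfies
\[
\sum_{j\in E}\theta_j^\omega\xi_j^0
=\sum_{k<H}\omega^k\sum_{j\in E}y_j^k
+\omega^H\sum_{j\in E}\theta_j^\omega\xi_j^H\le0.
\]
So $\cF_H$ lies in a half-space through $0$, and $r_H=0$ for all $H$. We
prove the converse in three steps.

\smallskip\noindent
\emph{Step 1 (Loads available to one agent).}
For $j$ in a binding group, consider trajectories with $\xi^0=0$ and
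$\nu^k=K_j\xi^k$ for all large $k$. Let $\cC_j$ be the set of polynomials
$\eta$ such that $\hat y\preceq\eta$ for one of them. This set contains
all multiples of $p_j$. It is closed under addition and under
multiplication by polynomials with nonnegative coefficients.

Let $\omega$ be a nonblocking root of $p_j$. By Lemma~\ref{lem:block}
there is $\xi\in\Omega_j$ with $\theta_j^\omega\xi>0$. Steer from $0$ to
$\xi$ in $n_x$ steps, and apply $K_j$ afterwards. The later loads are
nonpositive, so the first $n_x$ loads form a polynomial in $\cC_j$.
By~\eqref{eq:tel} its value at $\omega$ is negative. Scaling gives
$\eta_{j,\omega}\in\cC_j$ with $\eta_{j,\omega}(\omega)=-1$.

\smallskip\noindent
\emph{Step 2 (Pointwise positivity).}
Let $\ell_\omega$ be the Lagrange basis polynomials on the finite set of
all nonnegative roots of $p_1,\dots,p_N$. For $\delta>0$, put
\[
\chi_\omega:=\delta+\ell_\omega^2,\qquad
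\eta_j:=\textstyle\sum_\omega\chi_\omega\eta_{j,\omega},
\]
where the sum runs over the nonblocking roots of $p_j$. By hypothesis,
$\sum_{j\in E}\eta_j(\omega)\le-1+O(\delta)$ at each common root
$\omega\ge0$ of a binding group $E$. Fix $\delta$ so that all these
values are negative. Take a positive integer $d$ above the degrees of
all $\eta_j$, and set
\[
\Pi_E:=\textstyle\sum_{j\in E}\big(C(1+q)^dp_j^2-\eta_j\big).
\]
Uniformly in $C\ge1$, this polynomial is positive for large $q$ and near
the common roots. On the compact remainder of $[0,\infty)$, the sum
$\sum_{j\in E}p_j^2$ is bounded away from zero. Hence, for large $C$,
$\Pi_E>0$ on $[0,\infty)$ for every binding $E$.

\smallskip\noindent
\emph{Step 3 (A plan with initial slack).}
By Lemma~\ref{lem:polya}, choose $m\ge n_x$ such that all
$(1+q)^m\chi_\omega$ and $(1+q)^m\Pi_E$ have positive coefficients. Then
\[
(1+q)^m\big(\eta_j-C(1+q)^dp_j^2\big)\in\cC_j.
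\]
Take the corresponding trajectories, and give the zero trajectory to
agents in no binding group. The total load of each binding group is
nonpositive at all times and negative for $k<n_x$. From some time
$H\ge n_x$ on, each agent applies $K_j$ and has nonpositive load.

These trajectories are bounded. After scaling them down by a common
factor, the private and nonbinding constraints hold strictly at all
times, and $\xi_j^H\in\Omega_j$. We obtain a plan from $0$ with every
constraint strict for $k<n_x$. By controllability, every small $\xi^0$
starts a proportionally small trajectory of length $n_x$. Adding it to
this plan preserves all constraints, so $r_H>0$.
\end{proof}

\begin{remark}[Identical Agents]
Let the members of a binding group have $\xi_j^+=a\xi_j+\nu_j$ and
$y_j=\nu_j$, with the same $a>0$. Their LQR poles lie in $(0,a)$, so the
common root $1/a$ is blocking. The margin is zero for every horizon,
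even if $a<1$.
\end{remark}

A positive margin supplies the quadratic upper bound needed for the
standard exponential stability argument of~\cite{mayne2005}.

\begin{corollary}\label{cor:exp}
If $r_H>0$, there is $\kappa>1$, depending on the instance, such that
for every feasible $x^0$ and all admissible disturbances the closed loop
of~\cite{patra} satisfies
\[
\dist(x^t,\cT)^2\le\kappa(1-1/\kappa)^t\dist(x^0,\cT)^2.
\]
\end{corollary}

\begin{proof}
We use~\cite[Lem.~2, Thms.~1 and~2]{patra}. The game stays feasible, and
its vGNE minimizes the sum of the agents' quadratic costs. If $V^t$ is
this minimum and $\xi^{0|t}$ is the initial point of the minimizing plan,
then $V^{t+1}\le V^t-\sum_j\|\xi_j^{0|t}\|_{Q_j}^2$.

Let $\lambda$ be the least eigenvalue of the $Q_j$. Let
$\bar V>\lambda r_H^2$ bound the total cost of all plans, and put
$\kappa:=\bar V/(\lambda r_H^2)$. Every $\xi\in\cF_H$ has a plan of cost
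at most $\kappa\lambda\|\xi\|^2$. This is immediate for $\xi=0$ and for
$\|\xi\|\ge r_H$, and otherwise follows by scaling down a plan from
$r_H\xi/\|\xi\|$. Hence $V^t\le\kappa\lambda\|\xi^{0|t}\|^2$, so
$V^{t+1}\le(1-1/\kappa)V^t$. The same case distinction gives
$V^0\le\kappa\lambda\dist(x^0,\cT)^2$. Finally,
$\dist(x^t,\cT)^2\le\|\xi^{0|t}\|^2\le V^t/\lambda$.
\end{proof}

\section{Bounds for Networks of Any Size}\label{sec:upper}

To compare different networks, we fix constants that describe single
agents. The \emph{size} of a trajectory is the supremum of the absolute
values of its loads and of the entries of its states and inputs.

\begin{assumption}\label{ass:unif}
There are an integer $n\ge1$ and numbers $\Gamma\ge1$ and $\beta>0$ such
that, for every $j$:
\begin{enumerate}[label=(\roman*)]
\item each $\xi$ starts a trajectory of length $n$ and size at most
$\Gamma\|\xi\|$;
\item $p_j$ is the load of a loop of length $n$ and size at most
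$\Gamma$;
\item $\cY_j$ contains the ball of radius $\beta$ around $0$.
\end{enumerate}
\end{assumption}

Such constants exist for any given network. Call a group \emph{tight} if
$\sigma_E<\beta|E|$. For small $\beta$, the tight groups are the binding
ones. Define
\[
P_E:=\frac1{|E|}\sum_{j\in E}p_j^2,\qquad
d_E:=\max_{j\in E}\deg p_j\le n-1.
\]

\begin{assumption}[Heterogeneity]\label{ass:het}
There are at most $M$ tight groups, where $M\ge1$. For some
$\eps\in(0,1]$, each of them satisfies
\begin{equation}\label{eq:het}
P_E(q)\ge\eps^2(1+q)^{2d_E}\quad\text{for all }q\ge0.
\end{equation}
\end{assumption}

Inequality~\eqref{eq:het} holds for some $\eps>0$ exactly when the
members of $E$ have no common root in $[0,\infty)$. As an example, let
$\xi_j^+=a_j\xi_j+\nu_j$ and $y_j=\nu_j$ with $a_j>0$. Then
$p_j=(1-a_jq)/(1+a_j)$, and
\begin{equation}\label{eq:first}
\frac{p_j(q)}{1+q}=\frac1{1+a_j}-\frac q{1+q}.
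\end{equation}
The best $\eps$ for such a group is therefore the standard deviation of
the numbers $1/(1+a_j)$, $j\in E$.

We set
\begin{equation*}
\Lambda:=\min\{M/\eps,\;1/\eps^2\}.
\end{equation*}
Agent $j$ can produce the load $-\psi p_j^2$ by a loop, for any
polynomial $\psi$. If all agents use the same $\psi$, the average load
of each group is $-\psi P_E$, however the groups overlap. We now choose
$\psi$ so that this frees capacity in all tight groups at once.

\begin{lemma}[Common Multiplier]\label{lem:mult}
Under Assumptions~\ref{ass:unif} and~\ref{ass:het}, there is a polynomial
$\psi\succeq0$ with $\deg\psi\le10n^2\Lambda$ and
$\|\psi\|_1\le\exp(10n^2\Lambda)$ such that every tight group satisfies
\begin{equation}\label{eq:mult}
\psi P_E\succeq\tfrac12\eps^2(1+q+\dots+q^{n-1}).
\end{equation}
\end{lemma}

\begin{proof}
We give one construction for each term of $\Lambda$.

\smallskip\noindent
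\emph{Case 1 ($\Lambda=1/\eps^2$).}
Take $\psi=(1+q)^m$ with $m=\lceil8n^2/\eps^2\rceil\le10n^2/\eps^2$.
Since $\|P_E\|_1\le1$, Lemma~\ref{lem:polya} with $D=2d_E$ and
$\lambda=\eps^2$ shows that all coefficients of $\psi P_E$ up to its
degree are at least $\eps^2/2$.

\smallskip\noindent
\emph{Case 2 ($\Lambda=M/\eps$).}
We first locate the nonreal roots $\varrho e^{\pm\mathrm i\vartheta}$ of
$P_E$, where $0<\vartheta<\pi$. Put $\varrho_1:=\min\{\varrho,1\}$ and
$\delta:=n\vartheta\varrho_1/\eps$. For $j\in E$, the normalization of
$p_j$ and~\eqref{eq:het} give
\begin{align*}
|p_j(\varrho e^{\mathrm i\vartheta})-p_j(\varrho)|
&\le n\vartheta\max_{1\le k\le d_E}\varrho^k\\
&\le n\vartheta\varrho_1(1+\varrho)^{d_E}
\le\delta\sqrt{P_E(\varrho)}.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
P_E(\varrho)=|P_E(\varrho e^{\mathrm i\vartheta})-P_E(\varrho)|
\le(2\delta+\delta^2)P_E(\varrho).
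\]
Hence $\delta>1/3$, and
$L:=\lfloor\pi/\vartheta\rfloor\le10n\varrho_1/\eps$.

With $t:=q/\varrho$, this pair of roots contributes the factor
$1-2t\cos\vartheta+t^2$ to $P_E/P_E(0)$. Put
$U_k:=\sin((k+1)\vartheta)/\sin\vartheta$. We use the classical identity
(cf.~\cite{curtiss})
\[
(1-2t\cos\vartheta+t^2)\sum_{k<L}U_kt^k=1-U_Lt^L+U_{L-1}t^{L+1}.
\]
Here $0\le U_k\le k+1$ for $k<L$, and $U_L\le0$. Thus both the multiplier
$\sum_{k<L}U_kt^k$ and the product have nonnegative coefficients and
constant term $1$. As a polynomial in $q$, the multiplier has degree at
most $10n/\eps$ and coefficient sum at most
\[
(2/\varrho_1)^L\le\exp(10n/\eps),
\]
because $\varrho_1\ln(2/\varrho_1)\le1$.

Let $\psi$ be $(1+q)^n$ times the product of these multipliers over all
conjugate pairs, with multiplicity, of all tight groups. There are at
most $(n-1)M$ pairs, which gives the bounds on $\deg\psi$ and
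$\|\psi\|_1$. The real roots of $P_E$ are negative, so their factors
already have nonnegative coefficients. Therefore
$\psi P_E\succeq P_E(0)(1+q)^n$, and $P_E(0)\ge\eps^2$
gives~\eqref{eq:mult}.
\end{proof}

\begin{theorem}[Uniform Horizon and Margin]\label{thm:upper}
Under Assumptions~\ref{ass:main}--\ref{ass:het}, every horizon
$H\ge12n^2\Lambda$ satisfies
\begin{equation}\label{eq:upper}
r_H\ge\frac{\beta}{3\Gamma^2}\exp(-11n^2\Lambda).
\end{equation}
\end{theorem}

\begin{proof}
Let $r$ be the right-hand side of~\eqref{eq:upper}, let $\|\xi^0\|\le r$,
and put $\tau:=2\Gamma r/\eps^2$. Agent $j$ adds two trajectories. The
first starts at $\xi_j^0$ and is given by
Assumption~\ref{ass:unif}(i). The second is the loop of
Assumption~\ref{ass:unif}(ii), with its state and input series multiplied
by $-\tau\psi p_j$. Its load is $-\tau\psi p_j^2$. We check that the sum
is a plan.

\smallskip\noindent
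\emph{Step 1 (Tight groups).}
The first trajectories give $E$ an average load of at most $\Gamma r$
for $k<n$, and zero afterwards. The loops give it the average load
$-\tau\psi P_E$. By~\eqref{eq:mult}, this is at most $-\Gamma r$ for
$k<n$ and is nonpositive afterwards. So~\eqref{eq:group} holds for tight
groups.

\smallskip\noindent
\emph{Step 2 (Other groups and private constraints).}
Since $\eps^{-2}\le\exp(1/\eps)\le\exp(\Lambda)$, the size of the sum is
at most
\[
\Gamma r+\tau\Gamma\|\psi\|_1\le3\Gamma^2r\exp(11n^2\Lambda)=\beta.
\]
This gives~\eqref{eq:priv}, and it gives~\eqref{eq:group} whenever
$\sigma_E\ge\beta|E|$.

\smallskip\noindent
\emph{Step 3 (Terminal constraint).}
The sum vanishes for $k\ge\deg\psi+2n$, and
$\deg\psi+2n\le12n^2\Lambda\le H$. Hence $\xi_j^H=0\in\Omega_j$. The
claim now follows from~\eqref{eq:margin}.
\end{proof}

\begin{remark}[No Communication]\label{rem:comm}
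The multiplier of Case~1 is valid for every $M$. It gives
Theorem~\ref{thm:upper} with $1/\eps^2$ in place of $\Lambda$. Each agent
then constructs its part of a jointly feasible plan from its own model,
its own state and the constants $n,\Gamma,\beta,\eps$. It needs neither
the graph nor any data of its neighbors, so the privacy requirement
of~\cite{patra} is respected.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

\subsection{A Path of First-Order Agents}

Fix $N\ge3$ and $0<h\le1/N$. On the path $1,\dots,N$, let
\[
x_j^{t+1}=a_jx_j^t+u_j^t+w_j^t,\qquad a_j:=2^{1+hj}\in(2,4].
\]
Take $\cW_j=[-1,1]$, $\cX_j=[-2,2]$, $\cU_j=[-1-a_j,1+a_j]$ and
$K_j^p=-a_j$. Then $\cZ_j^\infty=\cS_j=\cV_j=[-1,1]$.

Use $n_c=3$ rows, indexed by residues modulo $3$. Let $F_j=0$, and let
$G_j$ have entry $0$ in row $j\bmod3$ and entry $1$ in the other two
rows. For $1<i<N$, the rows of $\cN_i$ then involve the three pairs in
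$\{i-1,i,i+1\}$. Give the row of a pair $\{j,l\}$ the bound $a_j+a_l$,
which tightening reduces to $0$. Give the rows of $\cN_1$ and $\cN_N$ the
bound $10$, which tightening reduces to at least $2$, so they are
redundant.

The relevant groups are the $2N-3$ pairs with $1\le|j-l|\le2$. Let $m_j$
be the number of these pairs that contain $j$, and give agent $j$ the
steady-state cost $s_j^2+(v_j-m_j)^2$. Every feasible steady state
satisfies
\[
-2\sum_jm_jv_j=-2\sum_{\text{pairs }\{j,l\}}(v_j+v_l)\ge0.
\]
This is the variational inequality at the origin, so the origin is the
steady-state vGNE. All pairs are binding, and~\eqref{eq:group} becomes
\begin{equation}\label{eq:pairs}
\nu_j^k+\nu_l^k\le0\qquad\text{for }1\le|j-l|\le2.
\end{equation}

Assumptions~\ref{ass:main} and~\ref{ass:unif} hold with $n=2$,
$\Gamma=4$ and $\beta=1$, and the pairs are the only tight groups. On
$[1,2]$, the derivative of $s\mapsto1/(1+2^s)$ has modulus at least
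$(4/25)\ln2>1/10$. By~\eqref{eq:first}, Assumption~\ref{ass:het} holds
with
\begin{equation}\label{eq:param}
M=2N-3,\qquad\eps=h/20.
\end{equation}

\subsection{A Moving Price Certificate}

The following lemma identifies prices at which no input allowed
by~\eqref{eq:pairs} has positive value.

\begin{lemma}\label{lem:pack}
Let $\mu_1,\dots,\mu_N>0$ and $\mu_0=\mu_{N+1}=0$ satisfy
$\mu_j\le\mu_{j-1}+\mu_{j+1}$ for $1\le j\le N$. Then
$\sum_j\mu_j\nu_j\le0$ for every $\nu$ satisfying~\eqref{eq:pairs}.
\end{lemma}

\begin{proof}
Indices $j$ with $\nu_j>0$ are at mutual distance at least $3$, so their
neighborhoods $\cN_j$ are disjoint. Each neighbor $l$ of such a $j$ has
$\nu_l\le-\nu_j$. Hence $\cN_j$ contributes at most
$\nu_j(\mu_j-\mu_{j-1}-\mu_{j+1})\le0$ to the sum. All remaining terms
are nonpositive.
\end{proof}

We apply this to a Gaussian price profile, discounted by each agent at
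its own rate $a_j$. Discounting preserves the shape of the profile and
moves its peak by $h/2$ positions per step. The lemma keeps applying
until the peak has crossed the whole path.

Call a joint terminal set \emph{invariant} if it is compact and convex,
contains $0$, and is control invariant under~\eqref{eq:nom}. Call it
\emph{decoupled} if it is a product over the agents. The set
$\prod_j\Omega_j$ has both properties. We define $r_H$ for other
invariant terminal sets in the same way as before.

\begin{theorem}[Lower Bounds]\label{thm:lower}
For the path above, let $T:=\lfloor2(N-2)/h\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Forced growth.)} Let $r>0$ and $\xi_j^0=-r$ for all $j$. If
$k\le T$ and~\eqref{eq:pairs} holds at times $0,\dots,k-1$, then
$\min_j\xi_j^k\le-2^kr$.
\item \emph{(Horizon.)} For every decoupled invariant terminal set,
$r_H=0$ whenever $H\le T$.
\item \emph{(Margin.)} For every invariant terminal set and every $H$,
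we have $r_H\le2^{-T}$.
\end{enumerate}
In particular, $h=1/N$ gives $T=2N(N-2)$.
\end{theorem}

\begin{proof}
\emph{(i) Forced growth.}
For $1\le j\le N$, define
\[
\mu_j^k:=2^{-(N-j)(N-j-1)}a_j^{-k},\qquad
\Sigma^k:=\sum_j\mu_j^k\xi_j^k.
\]
The second difference of $\log_2\mu_j^k$ in $j$ equals $-2$. Thus, for
$1<j<N$,
\[
\mu_{j-1}^k+\mu_{j+1}^k\ge2\sqrt{\mu_{j-1}^k\mu_{j+1}^k}=\mu_j^k.
\]
At the two ends, for $0\le k\le T$,
\[
\frac{\mu_{N-1}^k}{\mu_N^k}=2^{hk}\ge1,\qquad
\frac{\mu_2^k}{\mu_1^k}=2^{2(N-2)-hk}\ge1.
\]
Since $a_j\mu_j^k=\mu_j^{k-1}$, Lemma~\ref{lem:pack} gives
\[
\Sigma^k-\Sigma^{k-1}=\sum_j\mu_j^k\nu_j^{k-1}\le0,
\qquad1\le k\le T.
\]
Therefore $\sum_j\mu_j^0a_j^{-k}\xi_j^k\le-r\sum_j\mu_j^0$. Some $j$ must
then satisfy $\xi_j^k\le-a_j^kr\le-2^kr$.

\smallskip\noindent
\emph{(ii) Horizon.}
A decoupled invariant terminal set is a box. Let $\underline\xi\le0$ be
its lower corner. An input that keeps this corner in the box satisfies
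$\nu_j\ge-(a_j-1)\underline\xi_j\ge0$ for all $j$.
Then~\eqref{eq:pairs} forces $\nu=0$, so $\underline\xi=0$. Every plan
must therefore end with $\xi^H\ge0$. By (i), no plan of horizon $H\le T$
starts at $(-r,\dots,-r)$, for any $r>0$.

\smallskip\noindent
\emph{(iii) Margin.}
By invariance, a plan from $(-r,\dots,-r)$ extends to a trajectory that
satisfies~\eqref{eq:nom} at all times. Part (i) and $\cS_j=[-1,1]$ then
give $2^Tr\le1$.
\end{proof}

\begin{corollary}[Worst-Case Law]\label{cor:law}
Fix $n\ge2$, $\Gamma\ge4$ and $0<\beta\le1$. For an integer $M\ge3$ and
$0<\eps\le1/60$, consider all networks satisfying
Assumptions~\ref{ass:main}--\ref{ass:het}. The suprema over these
networks of
\[
\min\{H:r_H>0\}\qquad\text{and}\qquad-\ln\sup_Hr_H
\]
are both $\Theta(\min\{M/\eps,1/\eps^2\})$, with constants depending only
on $n$, $\Gamma$ and $\beta$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds,
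take the path with $h=20\eps$ and
\[
N=\min\{\lfloor(M+3)/2\rfloor,\lfloor1/h\rfloor\}\ge3.
\]
It belongs to the class by~\eqref{eq:param}. We have
$N\ge\frac3{80}\min\{M,1/\eps\}$ and $N-2\ge N/3$, so
$2(N-2)/h\ge\Lambda/800$. This number is also at least $6$, so rounding
down leaves $T\ge\Lambda/1000$. Theorem~\ref{thm:lower} completes the
proof.
\end{proof}

In particular, for $M\ge1/\eps$, a centralized planner cannot improve on
the worst-case orders of the communication-free plan in
Remark~\ref{rem:comm}, when the terminal set is decoupled.

\begin{remark}[Role of the Overlap]
For $N=10$ and $h=1/10$, the horizon must exceed $160$ and the margin is
at most $2^{-160}$. If only the consecutive pairs were constrained,
horizon $N$ would give a positive margin. Indeed, the inputs
$\nu_j=(-1)^j\nu$ meet those constraints with equality, and they control
the joint system because the poles are distinct. For the same reason,
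any one pair alone has a positive margin at horizon $2$.
\end{remark}

\begin{remark}[Variants]
The example extends in three ways.
\begin{enumerate}[label=(\alph*)]
\item \emph{Small slack.} If each pair has slack $\sigma$, apply
Lemma~\ref{lem:pack} to $\nu_j-\sigma/2$. Since
$\sum_{k\ge1}a_j^{-k}\le1$, the proof of (iii) gives
$r_H\le2^{-T}+\sigma/2$.
\item \emph{Stable agents.} Dividing all poles by $8$ leaves the price
ratios unchanged, so $\Sigma^H<0$ still holds for $H\le T$. Since
$K_j<0$, we also have $\Omega_j\subset[0,\infty)$. The horizon bound thus
persists for the terminal sets of~\cite{patra}.
\item \emph{One row.} The constraints~\eqref{eq:pairs} also arise with
$n_c=1$. Replace the path by the graph with one extra agent for each
pair, adjacent to the two members and having $F=G=0$. Give the
neighborhoods of the original agents large bounds.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

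We examined the feasible region of a robust receding horizon game whose
shared constraints bind at the equilibrium. For controllable agents with
scalar loads and inactive private constraints, each binding group can be
tested separately for the existence of a margin. The size of the margin
and the horizon it requires depend on how the groups overlap. For agents
with uniform constants, the worst case over networks with at most $M$
tight groups and heterogeneity $\eps$ is a horizon of order
$\min\{M/\eps,1/\eps^2\}$ and a margin exponentially small in the same
quantity.

The construction by squares uses the fact that each load is scalar, and
we have not treated vector loads or agents that are only stabilizable.
It would also be useful to find the sharp dependence on the order of the
agents, and to identify the graphs on which the margin is polynomial in
$\eps$.

\end{document}
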